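# Convexly constrained linear inverse problems without the exact adjoint

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a point $x\in C$ with $Ax=b$ can be found, in separable real Hilbert spaces, by a method that evaluates $A$ but not $A^*$. All adaptive methods with measurable rules are allowed, including randomized ones. If only a norm bound on $A$ is known, a convergent method exists for every $b$ if and only if the closed convex set $C$ is boundedly compact. For any other $C$, strong convergence fails even among injective Hilbert–Schmidt operators.

Suppose next that a substitute $B$ for $A^*$ is available, and that $(A,B)$ ranges over a bounded class which is defined by quadratic inequalities and contains a noninjective $A$. Then convergent methods exist for all $C$ and $b$ if and only if, throughout the class, $\langle (BA)^kz,z\rangle=0$ for all $k\ge1$ implies $Az=0$. In that case a polynomially preconditioned Halpern iteration converges strongly to the solution nearest to its anchor. For unconstrained equations the exact condition is Krylov solvability, which is strictly weaker. As applications, we classify three models of adjoint mismatch and find the asymptotically optimal residual of deterministic adjoint-free methods for firmly nonexpansive $A$ and a hyperplane constraint.

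**MSC:** 47J25; 65J20; 47A15; 65Y20

**Keywords:** constrained linear inverse problem; adjoint mismatch; Halpern iteration; wandering vector; Krylov solvability

## 1 Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, let $C\subset\mathcal H_1$ be nonempty, closed and convex, and let $b\in\mathcal H_2$. The convexly constrained linear inverse problem reads

$$(\mathrm{CLIP})\qquad\text{find a point of }\ \Omega=\{x\in C:Ax=b\}.$$

The standard tool is the projected Landweber step $x\mapsto P_C(x-\rho A^*(Ax-b))$ [2]. Lin, Chen and Chuang [1, Theorem 4.7] alternated two such steps, added an anchor $u$ in the manner of Halpern [3], and obtained strong convergence to the solution nearest to $u$. Their Theorem 4.8 is printed with the step

$$v_{2n+1}=a_nu+b_nv_{2n}+c_nP_C\big(v_{2n}-\rho_n(Av_{2n}-b)\big),\tag{1.1}$$

in which no adjoint occurs. This is presumably a misprint. On the real line without constraints, the choice $A=-I$, $b=0$, $u=v_0=1$ keeps all their iterates in $[1,\infty)$. It nevertheless raises a question: *when can (CLIP) be solved, by any method at all, if $A^*$ is missing or is replaced by another operator $B$?*

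Seidman [4] showed that least-squares projection, which uses only values of $A$, may diverge. Aspri *et al.* [5] gave sufficient conditions for its convergence. Lower bounds for transpose-free matrix computations appear in [6, 7]; see also [8]. These bound the cost, but do not rule out convergence (compare Remark 3.1(ii)). Particular iterations with an unmatched $B$ are analyzed in [9, 10, 11]. For unconstrained equations with $B=I$, Caruso *et al.* [12] studied when a solution lies in the closed Krylov space of $b$. To our knowledge, no necessary and sufficient condition for the existence of a convergent method for (CLIP) has been given.

We answer the question for constraints and for operators. Theorem 3.1 shows that the sets $C$ which can be handled for every contraction $A$ are exactly the boundedly compact ones. Theorem 3.3 identifies the classes of pairs $(A,B)$ which can be handled for every $C$, among bounded classes defined by quadratic inequalities and containing a noninjective $A$. If convergent methods exist for such a class, then the following repair of (1.1) converges strongly to $P_\Omega u$:

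$$v_{n+1}=a_nu+(1-a_n)P_C\big(v_n-q_n(BA)B(Av_n-b)\big).\tag{1.2}$$

Here the polynomials $q_n$ depend only on the class. Theorem 3.4 treats unconstrained equations, and Section 4 shows that the two criteria differ on natural examples.

Several of our tools have a history. The positive half of Theorem 3.1 is a variant of Ivanov's quasi-solutions [13]. Forcing an algorithm to oscillate is standard in work on the solvability complexity index [14]. Gaussian conditioning under adaptive queries is standard in information-based complexity [15]. Our classes are modeled on Agler's hereditary families [16], and our polynomial conditions are analogues of bounded and contractive approximate identities in operator algebras [17].

## 2 Preliminaries

All Hilbert spaces are real and separable, and polynomials are real unless stated otherwise. A closed set is *boundedly compact* if its closed bounded subsets are compact. A *pair* $(A,B)$ consists of linear maps $A:\mathcal H_1\to\mathcal H_2$ and $B:\mathcal H_2\to\mathcal H_1$ of norm at most one. We write $T(x,y)=(By,Ax)$ on $\mathcal H_1\oplus\mathcal H_2$.

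A *method* draws a random seed $\omega$. At step $n$ it chooses a vector, receives the value of $T$ there, and outputs $x_n\in\mathcal H_1$. Choices and outputs are measurable functions of $\omega$ and of the values received so far. These functions may depend arbitrarily on $C$, $b$ and the class of pairs considered. A method is *forward* if it evaluates only $A$. We consider two properties, each required for all pairs of a given class acting on the given spaces:

- **(W)** whenever $\Omega\neq\emptyset$, almost surely $x_n$ converges weakly to a point of $\Omega$;
- **(S)** whenever $\Omega$ is a single point, almost surely $x_n$ converges strongly to it.

A *quadratic class* consists of all pairs, on all spaces, that satisfy a given family of inequalities of the form

$$\sum_{i,j,k,l}\gamma_{ijkl}\langle T^jw_i,T^lw_k\rangle\ge0\quad\text{for all }w_1,\dots,w_s\in\mathcal H_1,\ \ w_{s+1},\dots,w_r\in\mathcal H_2,$$

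where the sums are finite. The term also covers *square classes*, defined in the same way with $\mathcal H_1=\mathcal H_2$, $B=I$ and $T=A$ acting on $\mathcal H_1$. The conditions "$B=A^*$", "$A$ is monotone" and "$A$ is $\kappa$-inverse-strongly monotone" all define quadratic classes. Such classes are closed under orthogonal equivalence, countable direct sums and restriction to invariant subspaces. A class is *singular* if it has a member with $\ker A\ne\{0\}$.

For $y\in\mathcal H_2$ put
$$\mathcal K(y)=\overline{\operatorname{span}}\{(BA)^kBy:k\ge0\}.$$
We call $z\in\mathcal H_1$ *wandering* if $\langle(BA)^kz,z\rangle=0$ for all $k\geq1$, that is, if $z\perp\mathcal K(Az)$. The space $\mathcal K(Ax)$ contains $BAx$ and is invariant under $BA$. Therefore, for every $x$,

$$z=x-P_{\mathcal K(Ax)}x\quad\text{satisfies }\mathcal K(Az)\subset\mathcal K(Ax)\text{ and is wandering.}\tag{2.1}$$

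**Lemma 2.1** [18] *Let $s_n\ge0$ and $s_{n+1}\le(1-a_n)s_n+a_nt_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup t_n\le0$. Then $s_n\to0$.*

**Lemma 2.2** [19] *Let $\mathcal P$ be convex and let $\mathcal G$ be a compact convex subset of a Hausdorff topological vector space. If $\Phi:\mathcal P\times\mathcal G\to\mathbb R$ is convex in the first variable and continuous and affine in the second, then $\inf_{\mathcal P}\sup_{\mathcal G}\Phi=\sup_{\mathcal G}\inf_{\mathcal P}\Phi$.*

**Lemma 2.3** *Let $\mathcal A$ be a quadratic class.*

(i) *The set $\mathcal G$ of arrays $\Gamma=(\langle T^jx,T^lx\rangle)_{j,l\ge0}$, with $(A,B)\in\mathcal A$ and $x$ a unit vector of $\mathcal H_1$, is convex and compact in the product topology.*

(ii) *Let $R\geq1$. Suppose that for every member and every $x\in\mathcal H_1$ there is $z\in\ker A$ with $x-z\in\mathcal K(Ax)$ and $\|z\|\le R\|x\|$. Then for each $\varepsilon>0$ there is a polynomial $p$ with*

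$$p(0)=1,\qquad\|p(BA)\|\le R+\varepsilon,\qquad\|Ap(BA)\|\le\varepsilon\qquad\text{for all }(A,B)\in\mathcal A.\tag{2.2}$$

*Proof* (i) The entries lie in $[-1,1]$. The vectors $(\sqrt\lambda\,x,\sqrt{1-\lambda}\,x')$ in direct sums give convexity.

Let $\Gamma$ be a limit of elements of $\mathcal G$, and equip $\mathbb R[t]$ with the semi-inner product $\langle t^j,t^l\rangle=\Gamma_{jl}$. Even and odd polynomials are orthogonal. After dividing out null vectors and completing, they give spaces $\mathcal H_1$ and $\mathcal H_2$. (For a square class, all polynomials together give the single space.) Let $T$ be multiplication by $t$. The bound $\|T\|\le1$ and the defining inequalities, evaluated at polynomials, are linear inequalities in finitely many entries of $\Gamma$. They pass to the limit and extend by density. So this pair lies in $\mathcal A$, and $x=1$ produces $\Gamma$.

(ii) For $p(0)=1$ put
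$$\Phi(p,\Gamma)=\|p(BA)x\|^2+\varepsilon^{-2}(R+\varepsilon)^2\|Ap(BA)x\|^2 .$$
This is convex in $p$ and linear in finitely many entries of $\Gamma$. The vector $z$ is a limit of vectors $p(BA)x$ with $p(0)=1$, so $\inf_p\Phi(p,\Gamma)\le R^2$. By Lemma 2.2, some $p$ satisfies $\Phi(p,\cdot)\le(R+\varepsilon)^2$ on $\mathcal G$. This gives (2.2). ∎

One wandering vector outside the kernel allows a singular class to imitate an arbitrary operator.

**Lemma 2.4** *Let $(A,B)$ belong to a singular quadratic class $\mathcal A$, and let $z$ be a wandering unit vector with $y=Az\ne0$. Put $M_1=\mathcal K(y)$ and $M_2=\overline{\operatorname{span}}\{(AB)^ky:k\ge0\}$. For every linear $K:\ell^2\to\ell^2$ with $\|K\|\le1$, the pair*

$$A_K(m,\xi)=\big(Am_k+(K\xi)_k\,y\big)_k,\qquad B_K(y_k)_k=\big((By_k)_k,0\big),$$

*acting between $\ell^2(M_1)\oplus\ell^2$ and $\ell^2(M_2)$, belongs to $\mathcal A$. For a square class, $M_1=M_2$ and the assertion concerns $A_K$ as an operator on $\ell^2(M_1)\oplus\ell^2$.*

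*Proof* We have $z\perp M_1$, $A(M_1\oplus\mathbb Rz)\subset M_2$ and $BM_2\subset M_1$. Hence the pair for $K=I$ is a direct sum of restrictions of $(A,B)$. Since $\mathcal A$ is singular, we may enlarge its first space by a copy of $\ell^2$ on which the first operator vanishes. The isometry
$$(m,\xi)\mapsto\big(m,\ K\xi,\ (I-K^*K)^{1/2}\xi\big)$$
identifies the pair for $K$ with a restriction of the enlarged pair. The subspaces involved are invariant because the range of the isometry contains $\ell^2(M_1)$. ∎

**Lemma 2.5** *If a closed convex set $C$ is not boundedly compact, then there are $c\in C$, $\delta>0$ and an orthonormal sequence $(e_j)_{j\geq1}$ orthogonal to $c$ such that $c+\sum s_je_j\in C$ whenever $s_j\ge0$ and $\sum s_j\le\delta$.*

*Proof* There are $c_0\in C$ and $w_j\rightharpoonup0$ with $c_0+w_j\in C$ and $\delta:=\frac18\inf\|w_j\|>0$. Put $c=c_0+\sum_{j\ge1}2^{-j-1}w_j\in C$.

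Let $V$ be a finite-dimensional subspace. Choose $J$ so that $P_Vw_1,\dots,P_Vw_J$ span all the $P_Vw_j$. Since $P_Vw_j\to0$, we can write $P_Vw_j=\sum_{i\le J}\alpha_{ij}P_Vw_i$ with $\alpha_{ij}\to0$ as $j\to\infty$. The vector
$$f=\tfrac14\Big(w_j-\sum_{i\le J}\alpha_{ij}w_i\Big)$$
is orthogonal to $V$. For large $j$ we have $\|f\|\ge\delta$, and $c+f-c_0$ is a combination of the $w_i$ with nonnegative coefficients of sum at most one. Thus $c+\delta f/\|f\|\in C$. Apply this repeatedly with $V=\operatorname{span}\{c,e_1,\dots,e_n\}$, and use that $C$ is closed and convex. ∎

For the last lemma, let $g_k$ be independent centered Gaussian vectors in $\mathcal H_1$ with covariances $\sigma_k^2\Sigma$, where $\sigma_k>0$ and $\Sigma$ is injective. For a sequence $h=(h_k)$ in $\mathcal H_1$ put $\zeta_k=h_k+g_k$. Let $\omega$ be an independent seed. Suppose that each query $\xi_n$ is a fixed measurable function of $\omega,\alpha_1,\dots,\alpha_{n-1}$, where $\alpha_i=(\langle\zeta_k,\xi_i\rangle)_k$. Denote the law of $(\omega,\alpha_1,\dots,\alpha_n)$ by $\mu_n(h)$, and write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$.

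**Lemma 2.6** (i) *If $h^j$ differs from $h$ only in a fixed term $k$ and $h_k^j\rightharpoonup h_k$, then $\|\mu_n(h^j)-\mu_n(h)\|\to0$ as $j\to\infty$.*

(ii) *Suppose that, for each $k$, $h_k^j=h_k$ for all large $j$. If $\mu_n(h^j)$ converges in the above norm, then its limit is $\mu_n(h)$.*

*Proof* Gram–Schmidt for the inner product $\langle\Sigma\cdot,\cdot\rangle$ gives $\xi_n=\sum_{i<n}\lambda_i\xi_i+r$ with $\langle\Sigma r,\xi_i\rangle=0$ for $i<n$. Here $\lambda_i$ and $r$ are measurable functions of the history $(\omega,\alpha_1,\dots,\alpha_{n-1})$.

Given this history, the $\zeta_k$ are independent, and each has its Gaussian law conditioned on $\langle\zeta_k,\xi_i\rangle=\alpha_{i,k}$ for $i<n$, the $\xi_i$ being treated as constants. This follows by induction, because the history fixes the next query. The coordinates of $\alpha_n$ are therefore conditionally independent, with laws
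$$\mathcal N\Big(\sum_{i<n}\lambda_i\alpha_{i,k}+\langle h_k,r\rangle,\ \ \sigma_k^2\langle\Sigma r,r\rangle\Big).$$
Call their product $\Pi_n(h)$. We prove both assertions by induction on $n$.

For (i), use
$$\|\mu_n(h^j)-\mu_n(h)\|\le\|\mu_{n-1}(h^j)-\mu_{n-1}(h)\|+\int\|\Pi_n(h^j)-\Pi_n(h)\|\,d\mu_{n-1}(h).$$
If $r=0$, the integrand vanishes. Otherwise only one factor changes: it has a fixed positive variance, and its mean converges. Dominated convergence applies.

For (ii), take an event depending on the history and on finitely many coordinates of $\alpha_n$. For large $j$, the kernels $\Pi_n(h^j)$ and $\Pi_n(h)$ agree on it. By the induction hypothesis, the limit measure agrees with $\mu_n(h)$ on this event. Such events form a generating algebra. ∎

## 3 Main results

**Theorem 3.1** *Let $C\subset\mathcal H_1$ be nonempty, closed and convex.*

(i) *If $C$ is boundedly compact, then for all $b$ and $u$ there is a deterministic forward method that converges strongly to $P_\Omega u$ whenever $\|A\|\le1$ and $\Omega\ne\emptyset$.*

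(ii) *If $C$ is not boundedly compact, then there is $b\in\ell^2$ such that, among Hilbert–Schmidt operators $A:\mathcal H_1\to\ell^2$ with $\|A\|\le1$:*

- (a) *no forward method has property* (W);
- (b) *no forward method has property* (S), *even if $A$ is known to be injective.*

*Proof* (i) Let $P_n$ be the projection onto the span of the first $n$ vectors of an orthonormal basis. After $n$ evaluations we know
$$\Psi_n(x)=\|x-u\|+n\big(\|AP_nx-b\|-\|x-P_nx\|\big)^+ .$$
Let $x_n$ be the first term of a fixed dense sequence in $C$ with $\Psi_n(x_n)<\inf_C\Psi_n+1/n$. For $w=P_\Omega u$ we have $\Psi_n(w)=\|w-u\|$. Hence
$$\|x_n-u\|\le\|w-u\|+1/n,\qquad\|AP_nx_n-b\|\le\|x_n-P_nx_n\|+O(1/n).$$
So $(x_n)$ is relatively compact, and $x_n-P_nx_n\to0$. Every cluster point lies in $\Omega$ and is no farther from $u$ than $w$. Thus $x_n\to w$.

(ii) We build a random system of scalar equations. Each equation can be switched off by giving it a slack variable, and Gaussian noise hides this change from the method for as long as we wish.

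*Step 1: the operators.* Take $c$ and $(e_j)$ from Lemma 2.5. After scaling $C$ we may assume $\delta=12$. Fix a Hilbert–Schmidt map $L:\mathcal H_1\to\ell^2$ with kernel $\overline{\operatorname{span}}\{e_j\}$ and $\|L\|\le\frac12$. Give each *row* $k\geq1$ a label $(i_k,\beta_k)\in\mathbb N\times(\mathbb Q\cap(0,2])$, so that every label occurs infinitely often.

Take $g_k$ as in Lemma 2.6, with $\sigma_k\le1$ so small that the event
$$G=\Big\{\|g_k\|\le\frac{4^{-k}\beta_k}{\|c\|+12}\ \text{ for all }k\Big\}$$
has probability at least $0.9$. Let $d=(d_k)$ be a nonrandom sequence whose terms are $0$ or of the form $e_j-e_{j+1}$. Define
$$\zeta_k=e_{i_k}+4^kd_k+g_k,\qquad Ax=\Big(Lx,\ \big(20^{-k}\langle\zeta_k,x\rangle\big)_k\Big),\qquad b=\Big(Lc,\ \big(20^{-k}\beta_k\big)_k\Big),$$
identifying $\ell^2\oplus\ell^2$ with $\ell^2$. The operator $A$ is almost surely Hilbert–Schmidt. On $G$ we have $\|\zeta_k\|\le2\cdot4^k$, so $\|A\|\le1$. The vector $b$ is fixed, and $Ax=b$ means that

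$$x=c+\sum_js_je_j\ \text{ for some }s\in\ell^2,\qquad\langle\zeta_k,x\rangle=\beta_k\ \text{ for all }k.\tag{3.1}$$

Suppose that a method contradicts (a) or (b). Let $\mu_n(d)$ be the law of its seed and first $n$ answers for this random $A$.

*Step 2: the choice of $d$.* Each row is *unused*, *held* or *released*. Initially all rows are unused and $d=0$. We use two operations.

- To *pin* a coordinate $j$ at $\beta$, choose an unused row with label $(j,\beta)$ and declare it held. This does not change $A$.
- To *release* row $k$, choose $j$ larger than all coordinates occupied so far, put $d_k=e_j-e_{j+1}$, and pin $j+1$ at $6\cdot4^{-k}$.

Here a coordinate $j$ is *occupied* if it is pinned by a row that is currently held, or if $d_k=e_j-e_{j+1}$ for some $k$.

First pin coordinate $1$ at $1$, and call the row used the *test row*. At stage $n=1,2,\dots$, let $k$ be the test row and proceed as follows.

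1. Consider the event
$$E(n,k)=\big\{|\langle x_n,e_{i_k}\rangle-\beta_k|<\tfrac14+\|x_n\|/k\big\}.$$
If its probability for the current $d$ exceeds $0.8$, make a *switch*: release row $k$ and obtain a new test row by pinning a coordinate at $3-\beta_k$. In case (a), use coordinate $1$ again. In case (b), use a coordinate that has never been occupied.
2. Release row $n$ if it is unused.
3. Pin every unoccupied coordinate $j\le n$ at $2^{-j}$.

At most two rows are released at stage $n$. Since $e_j-e_{j+1}\rightharpoonup0$, Lemma 2.6(i) lets us choose their indices $j$ so large that this stage changes $\mu_n$ by at most $2^{-n}$.

Let $d^{(n)}$ be the sequence at the start of stage $n$. Each term changes at most once, so there is a termwise limit $d$. Since $\mu_n$ is a marginal of $\mu_{n'}$ for $n'\ge n$, the measures $\mu_n(d^{(n')})$ form a Cauchy sequence in $n'$. Lemma 2.6(ii) gives

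$$\|\mu_n(d)-\mu_n(d^{(n)})\|\le2^{1-n}.\tag{3.2}$$

In the limit every row is held or released. Every coordinate is occupied exactly once, with the possible exception of coordinate $1$ in case (a). The sum of the $\beta_k$ over held rows is at most
$$2+\sum_j2^{-j}+6\sum_k4^{-k}=5.$$

*Step 3: on $G$ we have $\Omega\ne\emptyset$, and in case (b) $A$ is injective.* For $s\in\ell^2$ put $r_k(s)=\beta_k-\langle g_k,c+\sum_js_je_j\rangle$ and
$$F(s)_j=\begin{cases}r_k(s)&\text{if $j$ is pinned by the held row }k,\\ F(s)_{j+1}+4^{-k}\big(r_k(s)-s_{i_k}\big)&\text{if }d_k=e_j-e_{j+1},\\ 0&\text{if $j$ is unoccupied.}\end{cases}$$
In the second line $j+1$ is pinned, so the definition is not circular. Fixed points of $F$ solve (3.1). If all coordinates are occupied, the converse also holds. On $G$, the map $F:\ell^2\to\ell^2$ has Lipschitz constant at most
$$2\sum_k\|g_k\|+\sum_k4^{-k}\le\tfrac19+\tfrac13<1.$$

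Consider the closed set $\Delta=\{s:0\le s_j\le3,\ \sum s_j\le12\}$. For $s\in\Delta$ we have $r_k(s)\in[\beta_k/2,3\beta_k/2]\subset[0,3]$. In the second line of the definition, therefore, $F(s)_{j+1}\in4^{-k}[3,9]$ and $F(s)_j\in4^{-k}[0,12]$. It follows that $\sum_jF(s)_j\le\frac{15}2+4$, and so $F(\Delta)\subset\Delta$.

The unique fixed point thus lies in $\Delta$, and Lemma 2.5 places the corresponding $x$ in $C$. In case (b), the equation $Ax=b$ has exactly one solution in $\mathcal H_1$, so $A$ is injective.

*Step 4: the contradiction.* Run the method with the limit $d$. By Step 3 and Fubini's theorem, almost surely on $G$ its outputs converge to a solution $\bar x$, weakly in case (a) and strongly in case (b).

Suppose that there are finitely many switches, and let $k$ be the last test row. Then $d_k=0$, so on $G$
$$|\langle\bar x,e_{i_k}\rangle-\beta_k|=|\langle g_k,\bar x\rangle|\le\|\bar x\|/k.$$
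By weak lower semicontinuity of the norm, $E(n,k)$ holds for all large $n$, almost surely on $G$. Hence $\liminf_n\mathbb P(E(n,k))\ge0.9$. By (3.2) another switch occurs, which is impossible.

So switches occur at stages $n_1<n_2<\cdots$, with distinct test rows $k_1,k_2,\dots$. Put $E_l=E(n_l,k_l)$. By (3.2), $\mathbb P(E_l)\ge0.7$ for large $l$, and thus
$$\mathbb P(E_l\cap E_{l+1}\cap G)\ge0.3.$$
Almost surely on $G$, however, $\|x_{n_l}\|/k_l\to0$ and the numbers $\langle x_{n_l},e_{i_{k_l}}\rangle$ converge. In case (a) they converge because the coordinate is always $1$. In case (b) they tend to zero, because the coordinates are distinct and $x_n$ converges strongly. Since $\beta_{k_l}$ alternates between $1$ and $2$, it follows that $\mathbb P(E_l\cap E_{l+1}\cap G)\to0$. This is a contradiction. ∎

Part (ii) applies to every infinite-dimensional space, to its unit ball, and to the cone of nonnegative functions in $L^2(0,1)$.

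We state the convergence result for systems of equations, as in [1, Theorem 4.7].

**Theorem 3.2** *Let $(A_i,B_i)$, $1\le i\le m$, be pairs with the same first space, and suppose that $\Omega=\{x\in C:A_ix=b_i\text{ for all }i\}$ is nonempty. Given polynomials $q_{i,n}$, put $p_{i,n}(t)=1-2tq_{i,n}(t)$. For $u,v_1\in\mathcal H_1$ define*

$$S_{i,n}x=x-q_{i,n}(B_iA_i)B_i(A_ix-b_i),\qquad v_{n+1}=a_nu+(1-a_n)P_CS_{m,n}\cdots S_{1,n}v_n.$$

*Then $v_n\to P_\Omega u$ under the following conditions:*

(i) *$a_n\in(0,1)$, $a_n\to0$ and $\sum a_n=\infty$;*

(ii) *$\|p_{i,n}(B_iA_i)\|\le1+\varepsilon_n$ and $\|A_ip_{i,n}(B_iA_i)\|\le\varepsilon_n$, where $\varepsilon_n/a_n\to0$.*

*Proof* Let $w=P_\Omega u$, $s_n=\|v_n-w\|^2$ and $\eta_n=(1+2\varepsilon_n)^m-1$. We consider only $n$ so large that $\varepsilon_n\le1$, $a_n\le\frac12$ and $\eta_n\le a_n/2$.

With $\xi=x-w$ and $P=p_{i,n}(B_iA_i)$ we have
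$$S_{i,n}x-w=\tfrac12(\xi+P\xi),\qquad x-S_{i,n}x=\tfrac12(\xi-P\xi).$$
The parallelogram law and (ii) give

$$\|S_{i,n}x-w\|^2\le(1+2\varepsilon_n)\|x-w\|^2-\|x-S_{i,n}x\|^2,\tag{3.3}$$

$$\|A_ix-b_i\|\le2\|x-S_{i,n}x\|+\varepsilon_n\|x-w\|.\tag{3.4}$$

The projection $P_C$ also satisfies (3.3). Put $y_0=v_n$, $y_i=S_{i,n}y_{i-1}$, $y_{m+1}=P_Cy_m$ and $D_n=\sum_{i=1}^{m+1}\|y_i-y_{i-1}\|^2$. Then
$$\|y_{m+1}-w\|^2\le(1+\eta_n)s_n-D_n.$$
By convexity, $s_{n+1}\le a_n\|u-w\|^2+(1-a_n/2)s_n$, so $(v_n)$ is bounded. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ now yields
$$s_{n+1}\le(1-a_n)s_n+a_nt_n,\qquad t_n=2\langle u-w,v_{n+1}-w\rangle-\frac{D_n}{4a_n}.$$

We finish by a familiar argument. Suppose that $t_n\ge\delta>0$ along a subsequence. Along it $D_n\to0$. Hence $v_{n+1}-v_n\to0$, $\operatorname{dist}(v_n,C)\to0$ and, by (3.4), $A_iv_n\to b_i$. A further subsequence converges weakly to some $\bar v\in\Omega$. Then $\delta\le2\langle u-w,\bar v-w\rangle\le0$, a contradiction. So $\limsup t_n\le0$, and Lemma 2.1 applies. ∎

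**Theorem 3.3** *For a singular quadratic class $\mathcal A$, the following are equivalent.*

(i) *For all spaces, all $b$ and every bounded $C$, some method has property* (W) *or property* (S) *on $\mathcal A$.*

(ii) *The same holds with closed linear subspaces $C$ in place of bounded sets.*

(iii) *For every member of $\mathcal A$, all wandering vectors lie in $\ker A$.*

(iv) *For each $\varepsilon>0$, some polynomial satisfies* (2.2) *with $R=1$.*

(v) *There are polynomials $q_n$, depending only on $\mathcal A$, such that* (1.2) *with $a_n=1/(n+1)$ converges strongly to $P_\Omega u$ for every member of $\mathcal A$ and all $C,b,u,v_1$ with $\Omega\ne\emptyset$.*

*Proof* Assume (iii). The vector $z$ in (2.1) lies in $\ker A$ and satisfies $\|z\|\le\|x\|$. Lemma 2.3 gives (iv). Theorem 3.2 with $m=1$ and $\varepsilon_n=a_n^2$ shows that (iv) implies (v). Each step of (1.2) uses finitely many evaluations, so (v) implies (i) and (ii).

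Suppose that (iii) fails, and take $y$ and the pairs $(A_K,B_K)$ from Lemma 2.4. Let $C_0$ be the closed unit ball of $\ell^2$ for (i), and $\ell^2$ itself for (ii). Let $\beta\in\ell^2$ be the right-hand side supplied for $C_0$ by Theorem 3.1(ii). Put
$$C=\{0\}\oplus C_0,\qquad b=(\beta_ky)_k.$$
The solution set for $A_K$ is $\{0\}\oplus\{\xi\in C_0:K\xi=\beta\}$. An evaluation of $(A_K,B_K)$ can be simulated by one evaluation of $K$. A method with (W) or (S) on $\mathcal A$ would therefore give a forward method with the same property for all $K$ with $\|K\|\le1$. This contradicts Theorem 3.1(ii). ∎

Without a constraint, the bound $R=1$ is replaced by an arbitrary finite bound.

**Theorem 3.4** *For a singular quadratic class $\mathcal A$, the following are equivalent.*

(i) *For all spaces, all $b$ and $C=\mathcal H_1$, some method has property* (W) *on $\mathcal A$.*

(ii) *For every member and every $b\in\operatorname{ran}A$, the equation $Ax=b$ has a solution in $\mathcal K(b)$.*

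(iii) *There is $R$ such that, for each $\varepsilon>0$, some polynomial satisfies* (2.2).

(iv) *There are polynomials $q_n$ such that $q_n(BA)Bb$ converges strongly to a solution of $Ax=b$ for every member and every $b\in\operatorname{ran}A$.*

*Proof* (i)⇒(ii). Suppose that $b=Ax\notin A\mathcal K(b)$, and take $z$ from (2.1). Then $y=Az\notin A\mathcal K(b)$, and so $y\notin A\mathcal K(y)$. Normalize $z$ and apply Lemma 2.4. The equation $A_K(m,\xi)=(\beta_ky)_k$ now forces $K\xi=\beta$. Conversely, if $K\xi=\beta$, then $(0,\xi)$ solves it. As before, this contradicts Theorem 3.1(ii)(a) for the set $\ell^2$.

(ii)⇒(iii). By (ii), for each $x$ there is $z\in\ker A$ with $x-z\in\mathcal K(Ax)$. Suppose that the hypothesis of Lemma 2.3(ii) fails for every $R$. Then there are members with unit vectors $x_k$ for which all such $z$ have norm greater than $2^k$. Take their direct sum, the vector $x=(2^{-k}x_k)$, and a corresponding $z=(z_k)$. Each $2^kz_k$ is an eligible vector for $x_k$, so $\|z_k\|>1$ for all $k$. This is impossible, and Lemma 2.3 applies.

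(iii)⇒(iv). We use the mean ergodic argument. Choose $p_n(t)=1-tq_n(t)$ for $\varepsilon=1/n$, and let $b=Ax$. A weak cluster point $z$ of $p_n(BA)x$ satisfies $Az=0$ and $x-z\in\overline{\operatorname{ran}}\,BA$. The operators $p_n(BA)$ are uniformly bounded and tend to zero on $\operatorname{ran}BA$. Hence
$$p_n(BA)x=z+p_n(BA)(x-z)\to z,$$
and $q_n(BA)Bb=x-p_n(BA)x\to x-z$, which is a solution.

The implication (iv)⇒(i) is immediate. ∎

**Remark 3.1**

(i) For $B=I$, condition (ii) of Theorem 3.4 is the Krylov solvability of [12]. Condition (iii) of Theorem 3.3 says that all the Krylov intersections $\mathcal K(y)\cap A(\mathcal K(y)^\perp)$ of [12] are trivial. The projection (2.1) is used there to show that a trivial intersection gives a Krylov solution.

(ii) Nonsingular quadratic classes are easy. By Lemma 2.3(i), they satisfy $\|Ax\|\ge\kappa\|x\|$ for some $\kappa>0$. Choosing the point of least residual among the first $n$ terms of a dense sequence in $C$ then gives strong convergence.

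(iii) The minimax argument gives no bound on the degrees of the $q_n$.

## 4 Applications

We call a singular quadratic class *fully solvable* if it satisfies the conditions of Theorem 3.3, and *Krylov solvable* if it satisfies those of Theorem 3.4. The first property implies the second. The next result shows that the position of an error in the adjoint matters, however small the error is.

**Theorem 4.1** *Let $0<\eta<1$. Each of the following conditions defines a singular quadratic class.*

(i) *The pairs with $B=A^*W$ for some $W$ with $\|W-I\|\le\eta$ form a fully solvable class.*

(ii) *The pairs with $B=VA^*$ for some $V$ with $\|V-I\|\le\eta$ form a class that is Krylov solvable but not fully solvable.*

(iii) *The pairs with $\|B-A^*\|\le\eta$ form a class that is not Krylov solvable.*

*Proof* By Douglas' lemma [20], $\|Xx\|\le\eta\|Yx\|$ holds for all $x$ if and only if $X=ZY$ with $\|Z\|\le\eta$. So (i) means $\|(B^*-A)x\|\le\eta\|Ax\|$, and (ii) means $\|(B-A^*)y\|\le\eta\|A^*y\|$. Expanding squares turns the latter into $\|By-(1-\eta^2)A^*y\|\le\eta\|By\|$. The three conditions are thus equivalent, in order, to
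$$\begin{aligned}2\langle By,x\rangle-2\langle y,Ax\rangle&\le\eta(\|Ax\|^2+\|y\|^2),\\ 2\langle By,x\rangle-2(1-\eta^2)\langle y,Ax\rangle&\le\eta(\|x\|^2+\|By\|^2),\\ 2\langle By,x\rangle-2\langle y,Ax\rangle&\le\eta(\|x\|^2+\|y\|^2)\end{aligned}$$
for all $x,y$. The zero pair satisfies all three.

(i) Here $\langle BAz,z\rangle\ge(1-\eta)\|Az\|^2$, so wandering vectors lie in $\ker A$.

(ii) Take $A(s,t)=s/2$ and $By=(y,\eta y)/2$ between $\mathbb R^2$ and $\mathbb R$. The vector $(\eta,-1)$ is wandering and is not in $\ker A$. So the class is not fully solvable.

Now take any member and $b=Ax$. After restricting to the invariant subspaces generated by $x$, we still have a member, and $\operatorname{ran}BA\subset\mathcal K(b)$. Its $V^{-1}$ is strongly monotone. So for each $\lambda>0$ there is $z_\lambda$ with
$$\lambda V^{-1}z_\lambda+A^*Az_\lambda=\lambda V^{-1}x.$$
Taking the inner product with $z_\lambda$ shows that $z_\lambda$ is bounded and that $Az_\lambda\to0$ as $\lambda\to0$. Also $x-z_\lambda=\lambda^{-1}BAz_\lambda\in\mathcal K(b)$. Any weak cluster point of $x-z_\lambda$ is therefore a solution in $\mathcal K(b)$.

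(iii) Take $A=\eta$ and $B=0$ on $\mathbb R$. Then $\mathcal K(b)=\{0\}$ for every $b$. ∎

We now return to $B=I$, the situation of (1.1).

**Theorem 4.2** (i) *For $\eta\geq0$, the square class defined by $\langle Ax,x\rangle\ge-\eta\|x\|^2$ is fully solvable if $\eta=0$, and is not Krylov solvable if $\eta>0$.*

(ii) *Let $\Lambda$ be a compact subset of the closed complex unit disc that contains $0$, is symmetric about the real axis, and has connected complement. The square class defined by $\|p(A)\|\le\max_\Lambda|p|$ for all $p$ is fully solvable if $0\in\partial\Lambda$, and is not Krylov solvable otherwise.*

*Proof* Both classes contain $0$. In the negative cases they also contain $A(s,t)=(0,rs)$ for small $r>0$; for (ii) this follows from von Neumann's inequality. With $b=(0,r)\in\operatorname{ran}A$ we then have $\mathcal K(b)\subset\ker A$.

If $A$ is monotone and $z$ is wandering, then $\langle Az,z\rangle=0$ gives $A^*z=-Az$. Thus $0=\langle A^2z,z\rangle=-\|Az\|^2$. This proves (i).

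Every boundary point of a compact plane set with connected complement is a peak point for the uniform closure of the complex polynomials [21]. So if $0\in\partial\Lambda$, this closure contains $f$ with $f(0)=1$ and $|f|<1$ on $\Lambda\setminus\{0\}$. Replacing $f(\lambda)$ by $f(\lambda)\overline{f(\bar\lambda)}$, we may assume that it is a limit of real polynomials. Since $\max_\Lambda|\lambda f(\lambda)^k|\to0$, polynomial approximations of $f^k$ give Theorem 3.3(iv). ∎

Even in a fully solvable class, a single linear constraint can make the loss of the adjoint expensive. Let $C\subset\ell^2$ be closed and convex with $0\in C$. Consider deterministic methods that know $C$ and $b$, evaluate $A$ at most $N$ times, and return $x\in C$. Let $\mathcal E_N(C)$ be the infimum of their worst-case residuals $\|Ax-b\|$. The worst case is taken over all linear firmly nonexpansive $A$ and all $b$ for which $\Omega$ meets the closed unit ball.

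**Theorem 4.3** *For every such $C$,*
$$\mathcal E_N(C)\le\frac1{2\sqrt{N+1}}+\frac1{N+1},\qquad\text{while}\qquad\mathcal E_N(\ell^2)\le\frac1{N+1}.$$
*If $C$ is a closed hyperplane through $0$, then $\mathcal E_N(C)\ge1/(2\sqrt{N+2})$, and hence $\mathcal E_N(C)\sim1/(2\sqrt N)$.*

*Proof* Let $w\in\Omega$ with $\|w\|\le1$. Put $x_0=0$, $y_n=x_n-2(Ax_n-b)$ and $x_{n+1}=P_Cy_n$. Since $\|I-2A\|\le1$,
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-\|y_n-x_{n+1}\|^2.$$
The mean $\bar x$ of $x_0,\dots,x_N$ lies in $C$, costs at most $N$ evaluations, and satisfies
$$2(N+1)(A\bar x-b)=x_0-x_{N+1}-\sum_{n=0}^N(y_n-x_{n+1}).$$
The right side has norm at most $2+\sqrt{N+1}$, and at most $2$ if $C=\ell^2$.

For the lower bound let $C=e_0^\perp$ with $\|e_0\|=1$, and choose a unit vector $e_1\perp e_0$. Put $m=N+2$ and $b=(e_1-e_0)/(2\sqrt m)$. We may assume that exactly $N$ queries are made. At the $i$th query $\xi_i$, choose a unit vector $e_{i+1}$ orthogonal to $e_0,\dots,e_i,\xi_1,\dots,\xi_i$, and answer
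$$\tfrac12\Big(\xi_i-\sum_{j=0}^i\langle\xi_i,e_j\rangle e_{j+1}\Big).$$
Finally choose a unit vector $e_m$ orthogonal to the earlier $e_j$, to all queries, and to the output $x$.

Let $Ue_j=e_{j+1}$ for $j<m$, let $Ue_m=e_0$, and let $U=0$ on the orthogonal complement of these vectors. Then $A=\frac12(I-U)$ is firmly nonexpansive and agrees with all the answers. The unit vector $(e_1+\dots+e_m)/\sqrt m$ belongs to $\Omega$. Since $x\perp e_0$ and $x\perp e_m$, we have $\langle Ax-b,e_0\rangle=1/(2\sqrt m)$. ∎

**Remark 4.1** The unconstrained bound is the classical mean ergodic estimate. Lower bounds by adaptively chosen bases and shifts go back to work such as [22, 23]; the new point here is the effect of the hyperplane. If $A^*$ is available, the accelerated projected gradient method [24] gives residual $O(1/N)$ for every $C$. The slower order thus requires both the constraint and the missing adjoint.
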